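# Minimax estimation of the target population average treatment effect from a network of trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average effect of one treatment against another in a target population when the evidence is a network of randomized trials, each recruited from its own unknown population. Only conditional average treatment effects are assumed to be transportable, and no trial or chain of trials needs to cover the whole target. The semiparametric efficiency bound is an average of effective resistances, as the electrical theory of network meta-analysis would suggest. Our main result shows that this bound can overstate the value of indirect evidence by a power of the sample size. For every network, we prove a minimax lower bound expressed through bond percolation on the network. An estimator based on matching attains it up to a subpolynomial factor, provided that the Hölder exponent of effect modification is at most $\min(1,p/2)$ for $p$ covariates and that chains of trials have subpolynomial length. Each additional indirect step can therefore change the rate of convergence. For Hölder exponents above $p/2$, we find the exact power-law growth in the number of treatments up to which the efficiency bound is attainable in every network.

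## 1 Introduction

Two treatments that compete in practice have often never been compared in a large trial. They are then compared indirectly, by adding up the effects along a chain of trials that share comparators (Bucher et al., 1997; Lumley, 2002). Since the trials recruit from different populations, their effects must be standardized to a common target before they can be added. For trials of the same two treatments, Dahabreh et al. (2023) identify the target population average treatment effect (TATE) under transportability of the conditional average treatment effect (CATE) and joint overlap. Su et al. (2024) derive the efficiency bound under these assumptions and attain it when the nuisance parameters can be estimated fast enough. We ask what the same assumptions deliver in an arbitrary network.

The first question is how much an indirect comparison is worth. The classical answer treats trials as resistors, so that variances add along a chain and precisions add across parallel chains (Rücker, 2012). We show that the efficiency bound keeps this form, but that the minimax error need not. When the trial populations are unknown, a chain is useful only where all of its trials happen to contain similar participants. The relevant quantity is the probability that a randomly thinned network still connects the two treatments. For example, take four covariates, Lipschitz effect modification, and a constant contrast between the two treatments of interest. Chains of one, two and three trials of size $n$ all have efficiency bounds of order $1/n$. Their minimax errors are $n^{-1/2}$, $n^{-1/3}$ and $n^{-3/10}$, up to subpolynomial factors. Theorem 2 is the general result.

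The second question is when the efficiency bound can be trusted. Suppose that the CATEs have smoothness $\beta>p/2$, and denote the bound by $\psi$. Theorem 1 gives an estimator that models no covariate distribution and is locally efficient in every network with at most $\psi^{-\alpha}$ treatments, for any $\alpha<1-p/(2\beta)$. Corollary 2 shows that no estimator achieves this for a larger exponent.

Work on the electrical and random-walk structure of network meta-analysis treats each trial as a source of one effect estimate per contrast (Rücker, 2012; Rücker et al., 2026). Population-adjusted comparisons usually rely on parametric weighting or outcome models, often together with the assumption that the competing treatments share their effect modifiers (Phillippo et al., 2018, 2020; Chandler and Ishak, 2026). Minimax theory with an unknown covariate distribution has concentrated on a single study (Gao and Han, 2020; Zeng et al., 2024; Aronow and Lopatto, 2026; Hou and Li, 2026). We know of no earlier nonparametric minimax theory for population adjustment in networks.

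## 2 Identifiability in a network of trials

There are $K$ treatments and $m$ two-arm trials. Trial $d\in[m]$ compares treatments $a_d\ne b_d$ in $n_d\ge1$ participants, and $N=\sum_dn_d\ge2$. Every treatment occurs in some trial, so $K\le2N$. We regard treatments as vertices and trials as edges. A *chain* is a simple path from treatment 1 to treatment 2. For $y\in\mathbb R^K$, write $\nabla_dy=y_{a_d}-y_{b_d}$.

Participants are independent, and $D$ denotes trial membership. Each trial supplies identically distributed copies of $(Y,A,X)$. The outcome $Y$ lies in $[-1,1]$, and $A$ is 1 under $a_d$ and 0 under $b_d$. The covariates $X\in[0,1]^p$ have an unknown density $f_d$. The target covariate distribution $Q$, with density $q$, is taken as known, which only strengthens the lower bounds.

To describe eligibility criteria, divide $[0,1]^p$ into $M^p$ equal cubes called *strata*. Trial $d$ is eligible on a nonempty union $\mathcal X_d$ of strata. A *network* is the list of all $(a_d,b_d,n_d,\mathcal X_d)$. Table 1 collects further notation, in which $Y(v)$ is the potential outcome under treatment $v$.

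*Table 1: Notation.*

| Notation | Definition | Meaning |
|---|---|---|
| $e_d(a\mid x)$ | $\mathrm{pr}(A=a\mid X=x,D=d)$ | Propensity score |
| $\mu(a,x,d)$ | $E(Y\mid A=a,X=x,D=d)$ | Outcome regression |
| $U$ | $(2A-1)\{Y-\mu(A,X,D)\}/e_D(A\mid X)$ | Weighted residual |
| $w_d(x)$ | $1/\mathrm{var}(U\mid X=x,D=d)$ | Precision of one participant |
| $\delta_v(x)$ | $E\{Y(v)-Y(2)\mid X=x\}$ in the target | CATE against treatment 2 |

The TATE is $\theta=\int\delta_1\,\mathrm dQ$. Throughout, $p$, $M$, $\kappa\in(0,1/4]$ and $0<\beta\le\gamma$ are fixed. Constants may depend on these quantities but never on the network.

**Assumption 1** (Internal validity). Consistency holds, and treatment is randomized given $X$ with known probabilities satisfying $e_d(0\mid x)e_d(1\mid x)\ge\kappa$. Moreover, $w_d(x)\le1/\kappa$.

**Assumption 2** (External validity).

(i) (Network overlap) We have $\kappa\le q\le1/\kappa$, and $f_d$ is at least $\kappa$ on $\mathcal X_d$ and zero elsewhere. In every stratum, the eligible trials contain a chain.

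(ii) (CATE transportability) For $x\in\mathcal X_d$, $E\{Y(a_d)-Y(b_d)\mid X=x,D=d\}=\nabla_d\delta(x)$.

The chain in assumption 2(i) may change with the stratum. When $K=2$, the condition is a quantitative form of joint overlap. Assumption 1 implies $w_d\ge\kappa$.

**Lemma 1** (Identifiability). *Suppose assumptions 1 and 2 hold. For almost every $x$, $\delta_1(x)$ is the sum of the differences $\mu(1,x,d)-\mu(0,x,d)$ along any chain eligible at $x$, with signs given by the direction of travel. Hence $\theta$ is identifiable.*

Let $\|\cdot\|_\beta$ be the usual Hölder norm, which includes the supremum norm and uses Lipschitz derivatives of order $\beta-1$ for integer $\beta$.

**Assumption 3** (Smoothness). $\|\delta_v\|_\beta\le1$ for every $v\in[K]$, and $\|\delta_1\|_\gamma\le1$.

Taking $\gamma>\beta$ allows treatments 1 and 2 to resemble each other more than they resemble their comparators. The shared effect modifier assumption is the extreme case in which $\delta_1$ is constant. The covariate densities and the baseline outcome regressions need no smoothness. We write $\mathcal P$ for the model defined by assumptions 1–3.

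## 3 Efficient estimation

### 3.1 Semiparametric efficiency bound

At the covariate value $x$, give trial $d$ the conductance $c_d(x)=n_df_d(x)w_d(x)/q(x)$. Let $\phi(x)\in\mathbb R^K$ be the potential of a unit current from treatment 1 to treatment 2. It vanishes at treatment 2 and off its component, and it satisfies

$$\sum_dc_d(x)\,\nabla_d\phi(x)\,\nabla_dy=y_1-y_2\qquad(y\in\mathbb R^K).\tag{1}$$

The effective resistance is $R(x)=\phi_1(x)$. We have $0\le\phi_v\le R$, and Dirichlet's principle states that

$$1/R(x)=\min\Big\{\sum_dc_d(x)(\nabla_dy)^2:y_1-y_2=1\Big\};\tag{2}$$

see Lyons and Peres (2016, chapter 2). Define

$$\psi=\int R(x)\,\mathrm dQ(x).$$

Let $\rho$ be the largest, over strata, of the effective resistance of the eligible trials with conductances $n_d$.

**Lemma 2** (Efficiency bound). *Suppose assumptions 1 and 2 hold. In the model they define, the efficient influence function of $\theta$, summed over the sample, is*

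$$\sum_iw_{D_i}(X_i)\,\nabla_{D_i}\phi(X_i)\,U_i,\tag{3}$$

*and its variance is $\psi$. Moreover, $R(x)\lesssim\rho$ and $\psi\asymp\rho$.*

If the densities $f_d$ were known, one could compute the potentials with $w_d$ replaced by 1 and use them to weight $(2A-1)Y/e_D(A\mid X)$. By (1), the result would be unbiased with variance $O(\psi)$, without any smoothness. The loss found in §4 is therefore due to the unknown trial populations.

### 3.2 Estimator and asymptotics

Choose nonrandom working functions $\tilde\mu_d(x)\in[-1,1]$ and $\tilde w_d(x)\in[\kappa,1/\kappa]$. The pseudo-outcome

$$\tilde Y=\frac{2A-1}{e_D(A\mid X)}\{Y-\tilde\mu_D(X)\}$$

is bounded and has conditional mean $\nabla_D\delta(X)$. We call the working functions *correct* if $\tilde w_d=w_d$ and $\tilde\mu_d(x)=e_d(0\mid x)\mu(1,x,d)+e_d(1\mid x)\mu(0,x,d)$. In that case $\tilde Y=\nabla_D\delta(X)+U$.

Let $\mathcal F$ be the set of vectors of functions $\delta$ with $\delta_2=0$ and $\max_v\|\delta_v\|_\beta\le1$. Define $\hat\theta=\sum_i\hat\omega_i\tilde Y_i$, where $\hat\omega$ minimizes

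$$\sum_i\frac{\omega_i^2}{\tilde w_{D_i}(X_i)}+\sup_{\delta\in\mathcal F}\Big\{\sum_i\omega_i\nabla_{D_i}\delta(X_i)-\int\delta_1\,\mathrm dQ\Big\}^2.\tag{4}$$

This is a minimax linear estimator in the sense of Donoho (1994). Armstrong and Kolesár (2021) and Hirshberg and Wager (2021) use such weights for treatment effects.

**Theorem 1** (Asymptotic behaviour). *Let $\beta>p/2$. Take any sequence of networks and distributions in $\mathcal P$ such that $\psi\to0$ and*

$$K\psi^{1-p/(2\beta)}\log(1/\psi)\to0.$$

*Then the mean squared error of $\hat\theta$ given the covariates is $O_P(\psi)$. If the working functions are correct, it is at most $\{1+o_P(1)\}\psi$.*

The number of trials, their sizes and the lengths of the chains are otherwise unrestricted.

## 4 Minimax estimation

### 4.1 Connection probability

For a stratum $S$ and $t>0$, retain each eligible trial independently with probability $1-\exp(-n_dt)$. Let $F_S(t)$ be the probability that the retained trials contain a chain, and put

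$$F(t)=\min_SF_S(t).$$

The function $F_S$ is the two-point connection probability of bond percolation on the network. It approximates the chance that a covariate cell of volume $t$ contains a complete chain of participants. Among $1/t$ such cells, about $F(t)/t$ are then usable, at the price of a matching error. This suggests the rate

$$r_\nu=\min\bigg[1,\ \inf_{t>0}\Big\{t^{\beta/p}+\Big(\frac t{F(t)}\Big)^\nu\Big\}\bigg].\tag{5}$$

The choice $\nu=1/2$ accounts for outcome noise. The choice $\nu=\gamma/p$ accounts for interpolation of $\delta_1$ between the usable cells.

### 4.2 Lower and upper bounds

For a given network, target and set of propensity scores, define

$$\mathfrak M=\inf_{\tilde\theta}\sup_{P\in\mathcal P}E_P|\tilde\theta-\theta|,$$

where the infimum is over all estimators. Let $\ell$ be the largest number of trials in a chain.

**Theorem 2** (Minimax error).

*(a) Let $\nu\in\{\gamma/p,1/2\}$ satisfy $\nu\ge\beta/p$. For every $\eta>0$ there exists $N_0$ such that every network with $N\ge N_0$ satisfies*

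$$\mathfrak M\ge N^{-\eta}r_\nu.$$

*If $M=1$ and $\nu=1/2$, the bound also holds in the submodel where $\delta_1$ is constant.*

*(b) Let $\beta\le1$ and $\nu=\min(\gamma/p,1/2)$. Every network satisfies*

$$\mathfrak M\lesssim\ell\,(\log N)^{1/2}r_\nu.$$

*Consequently, if $\beta\le\min(1,p/2)$ and $\ell=N^{o(1)}$, then $\mathfrak M=r_\nu N^{o(1)}$ with $\nu=\min(\gamma/p,1/2)$.*

The condition on $\ell$ holds whenever $K=N^{o(1)}$. It also holds for any $K$ if each trial uses one of $N^{o(1)}$ standard comparators.

The main work is in part (a). A large network may contain many participants in every covariate cell without containing a chain there, and we must show that no estimator can exploit them. This would be easy if the CATEs could be chosen after the covariates were drawn, since disconnected groups of treatments could then be shifted freely. We construct priors on the densities and the CATEs whose conditional distribution given the covariates reproduces such a choice exactly. The construction first yields a signed measure. A structure lemma for percolation on an arbitrary graph then shows that this measure is positive.

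### 4.3 The value of indirect evidence

Consider $k$ chains with no trial or intermediate treatment in common. Each consists of $\ell$ trials of size $n$, and $M=1$. Here $\psi\asymp\ell/(kn)$.

**Corollary 1** (Parallel chains). *Fix $\ell$, and let $\beta\le\min(1,p/2)$ and $\nu=\min(\gamma/p,1/2)$. As $N=k\ell n\to\infty$,*

$$\mathfrak M=(kn^\ell)^{-1/\{1/\nu+(\ell-1)p/\beta\}}\,N^{o(1)}.$$

The example in §1 has $k=1$, $\nu=1/2$ and $p/\beta=4$. There, a comparison through one common comparator is worth a head-to-head trial of about $n^{2/3}$ participants. If instead $\gamma=\beta$, the rate is $(nk^{1/\ell})^{-\beta/p}$. Thus $k$ parallel chains count as only $k^{1/\ell}$.

**Corollary 2** (Efficiency threshold). *Let $\gamma=\beta>p/2$ and $\alpha_*=1-p/(2\beta)$.*

*(a) If $\alpha<\alpha_*$, the conclusions of theorem 1 hold whenever $\psi\to0$ and $K\lesssim\psi^{-\alpha}$.*

*(b) If $\alpha_*<\alpha<1$, there are $c>0$ and networks with $M=1$ and $N\to\infty$ such that $\psi\asymp1/N$ throughout $\mathcal P$, $K\asymp\psi^{-\alpha}$, and $\mathfrak M\ge N^{-1/2+c}$.*

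### 4.4 Connections to existing works

When $K=2$, all trials are parallel and $\psi=\int q^2/(\sum_dn_df_dw_d)$. Up to normalization by the sample size, this is the source-sample term in the bound of Su et al. (2024), and (3) uses their optimal weights. In this case $F(t)=1-\exp(-t/\rho)$. Resistance and percolation carry the same information, so the distinction drawn here cannot arise with two treatments.

A single chain of two trials resembles an observational study with an unrestricted propensity score. The difficulty of that problem goes back to Robins and Ritov (1997), and the value of close pairs in it is shown by Gao and Han (2020) and Zeng et al. (2024). For $k=1$, $\ell=2$ and $\nu=1/2$, our exponent $2\beta/(2\beta+p)$ is the constant-effect exponent of Kennedy et al. (2024), evaluated at zero propensity score smoothness. The new content of theorem 2 lies in longer chains and general networks.

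Three ingredients of the lower bound adapt familiar ideas. Lemma S1 splits a graph along weak cuts, as do Benczúr and Karger (2015). Lemma S2 is a version of the induction of Dobrushin (1996). Lemma S3 matches moments of Poisson mixtures, as in Wu and Yang (2019).

## 5 Discussion

The efficiency bound of a population-adjusted network meta-analysis describes what could be achieved if the trial populations were known. When they are not, direct and indirect evidence with the same nominal precision can support different rates of convergence. The function $F$ measures this difference. It depends only on the sample sizes and eligibility criteria, so it can be evaluated before a new trial is commissioned.

Several questions remain open. We have not determined the subpolynomial factor in theorem 2. Its lower bound holds for every network and every $\beta$, but its upper bound matches only when $\beta\le\min(1,p/2)$ and chains have subpolynomial length. The lower bound uses densities that satisfy overlap but need not be smooth or uniformly bounded above, and further restrictions on them may allow faster rates. Finally, the constant in theorem 1 requires correct working functions, which may be hard to learn in very small trials.

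---

# Supplementary material

## S1 Proofs for §§2 and 3

### S1.1 Proofs of lemmas 1 and 2

Assumptions 1 and 2 give $\mu(1,x,d)-\mu(0,x,d)=\nabla_d\delta(x)$. The signed sum along a chain telescopes to $\delta_1(x)$, which proves lemma 1.

By (1) with $y=\phi(x)$, the variance of (3) is $\int\sum_dc_d(\nabla_d\phi)^2\,\mathrm dQ=\psi$. Freeze all functions in (3), and change the outcome distributions so that the CATEs become $\delta'$. By (1), the mean of (3) becomes

$$\int\sum_dc_d\,\nabla_d\phi\,\nabla_d(\delta'-\delta)\,\mathrm dQ=\int(\delta_1'-\delta_1)\,\mathrm dQ.$$

The summands are also orthogonal to the scores of the covariate densities, on which $\theta$ does not depend. Hence (3) is an influence function.

For small $|s|$, multiply each conditional outcome density by $1+s\,w_d(x)\nabla_d\phi(x)U$. This replaces $\delta$ by $\delta+s\phi$, so CATE transportability is preserved, and the score at $s=0$ is (3). An influence function that is a score is efficient.

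Since $c_d\ge\kappa^3n_d$ on $\mathcal X_d$, (2) gives $R\le\kappa^{-3}\rho$. Let $S$ be a stratum attaining $\rho$. Insert its minimizing potential into (2), and use $\int_Sc_d\,\mathrm dQ\le n_d/\kappa$. This gives $\int_SR^{-1}\mathrm dQ\le1/(\kappa\rho)$. The Cauchy–Schwarz inequality yields $\psi\ge\kappa Q(S)^2\rho$. ∎

### S1.2 Proof of theorem 1

In this proof, define $c_d$, $R$ and $\psi$ with the working weights. This changes them by bounded factors, and not at all if the weights are correct. Fix a small $\eta>0$. Constants $C_\eta$ may depend on $\eta$, while constants $C$ do not.

Divide $[0,1]^p$ into cubes $T$ of side $h\le1/2$. For $\delta\in\mathcal F$, put

$$g_i=\tilde w_{D_i}(X_i)^{1/2}|\nabla_{D_i}\delta(X_i)|,\qquad n_T(\delta,s)=\#\{i:X_i\in T,\ g_i>s\}.$$

On $T$, the class $\mathcal F$ has a net that approximates every $g_i$ within $\eta s$ and has log-cardinality at most $C_\eta K\{h^ps^{-p/\beta}+\log(2+1/s)\}$. To see this, subtract Taylor polynomials, rescale $T$, and apply the bound $Cs^{-p/\beta}$ for the uniform metric entropy of a Hölder ball (van der Vaart and Wellner, 1996, theorem 2.7.1).

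A sum $Z$ of independent Bernoulli variables satisfies $\mathrm{pr}\{Z\le(1-\eta)EZ-x/\eta\}\le\exp(-x)$. Apply this to every cube, every element of the net, and every $s$ that is an integer power of $1+\eta$ and at most the uniform upper bound on $g_i$. Round other values of $s$ down. With probability at least $1-h$, simultaneously for all $T$, $\delta$ and $s>0$,

$$E\,n_T(\delta,s)\le(1+C\eta)\,n_T\{\delta,(1-C\eta)s\}+C_\eta K\{h^ps^{-p/\beta}+\log(2+1/s)+\log(1/h)\}.$$

Multiply by $2s$ and integrate from 0 to $t_T=\kappa^{-1/2}\sup_T|\delta_1|+h^\beta$. The integral converges because $\beta>p/2$. We obtain

$$E\sum_{X_i\in T}\min(g_i,t_T)^2\le(1+C\eta)\sum_{X_i\in T}g_i^2+C_\eta Kt_T^2\log(1/h).\tag{S1}$$

Clip each $\delta_v(x)$ to the interval between 0 and $\delta_1(x)$. Applying (2) to the clipped vector gives

$$\delta_1^2/R\le\sum_dc_d\min(|\nabla_d\delta|,|\delta_1|)^2.$$

Hence the left side of (S1) is at least $\int_T\delta_1^2/R\,\mathrm dQ$. Taylor approximation and the equivalence of norms on polynomials give $h^pt_T^2\lesssim\int_T\delta_1^2\,\mathrm dQ+h^{p+2\beta}$.

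Write $I=\int\delta_1^2/R\,\mathrm dQ$. Summing over cubes and using $R\lesssim\psi$,

$$I\le(1+C\eta)\sum_ig_i^2+C_\eta Kh^{-p}\log(1/h)\,(\psi I+h^{2\beta}).$$

Choose $h^p\asymp K\psi\log(1/\psi)$, with a constant large enough that the coefficient of the last bracket is at most $\eta/\psi$. By hypothesis, $h\to0$ and $h^{2\beta}=o(\psi)$. Since $(\int\delta_1\mathrm dQ)^2\le\psi I$,

$$\int\delta_1\,\mathrm dQ\le\Big\{(1+C\eta)\psi\sum_ig_i^2\Big\}^{1/2}+h^\beta\qquad(\delta\in\mathcal F).$$

The square root is the maximum of $\sum_i\omega_i\nabla_{D_i}\delta(X_i)$ over the ellipsoid $\sum_i\omega_i^2/\tilde w_{D_i}(X_i)\le(1+C\eta)\psi$. By the minimax theorem and the symmetry of $\mathcal F$, one point of this ellipsoid has absolute bias at most $h^\beta$ for all $\delta\in\mathcal F$. The minimum of (4) is therefore at most $(1+C\eta)\psi+h^{2\beta}$.

This minimum bounds the conditional mean squared error when the working functions are correct, and a constant multiple of it does so otherwise. As $\eta$ is arbitrary, the theorem follows. ∎

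## S2 Three lemmas for the lower bound

We use the inequality of van den Berg and Kesten (1985), abbreviated BK. If edges are open independently, the probability that increasing events $E_1,\dots,E_k$ are witnessed by disjoint sets of open edges is at most $\prod_j\mathrm{pr}(E_j)$.

### S2.1 Layering a percolation

Consider a finite multigraph on $[K]$. A *layering of depth $J$* partitions the vertices into *blocks* and gives each block a *level* in $[J+1]$. The blocks of level $J+1$, called top blocks, are those containing vertex 1 or vertex 2. Contract each block to a point, and make the following definitions for a set of edges $\sigma$.

- A *$j$-bridge* is a class of the equivalence relation on $\sigma$ generated by sharing an endpoint of level less than $j$. In particular, 1-bridges are single edges.
- A $j$-bridge is *proper* if it touches two distinct blocks of level at least $j$.
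- An edge is *$j$-essential* if its $i$-bridge is proper for every $i\le j$. All edges are 0-essential.
- The set $\sigma$ is *$L$-tame* if, for every $j\in[J]$, each $(j+1)$-bridge contains at most $L$ edges that are $j$-essential.

We use three facts.

(F1) Subsets of an $L$-tame set are $L$-tame. Deleting edges refines the bridges and makes no new edge essential.

(F2) Every edge of a simple path in $\sigma$ between distinct blocks of level at least $j$ is $j$-essential. To see this, cut the path at its blocks of level at least $i$, for each $i\le j$.

(F3) Two distinct blocks of level at least $j$ touched by one $j$-bridge are joined, within that bridge, by a path whose interior blocks have level less than $j$.

**Lemma S1** (Layering). *Fix $\eta\in(0,1]$ and $c_0>0$, and put $\varepsilon=N^{-\eta}$. There are $J$, $L$ and $N_0$, depending only on $\eta$ and $c_0$, with the following property. Let $N\ge N_0$ and $K\le2N$, and let the edges of a multigraph on $[K]$ be open independently with arbitrary probabilities. Then there is a nonrandom layering of depth $J$ such that:*

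*(i) the set of open edges is $L$-tame with probability at least $1-N^{-c_0}$;*

*(ii) with probability at least $1-N^{-c_0}$, every block lies within one component of the union of $\lfloor\varepsilon^{-4}\rfloor$ independent copies of the set of open edges;*

*(iii) an edge that is open with probability one has both ends in the same block.*

*Proof.* Put $J=\lceil2/\eta\rceil$ and $k=\lceil(c_0+8)/\eta\rceil$. Define $L_0=1$ and $L_j=L_{j-1}(2L_{j-1}+k)^{2k+1}$, and take $L=L_J$.

We proceed in $J$ stages. Before stage $j$, the blocks of level less than $j$ have been fixed. The remaining vertices are partitioned into *terminals*, which we treat as provisional blocks of level at least $j$. Initially each vertex is a terminal.

The induction hypothesis is that, outside an event $\mathcal B_j$ of probability at most $(j-1)N^{-c_0-6}$, every $(i+1)$-bridge contains at most $L_i$ edges that are $i$-essential, for all $0\le i<j$. Merging terminals, or assigning them levels of at least $j$, changes no $i$-bridge with $i\le j$ and makes none newly proper. These bounds therefore persist through later stages.

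Call two terminals *linked* if one $j$-bridge touches both. By (F3), this is an increasing event witnessed within that bridge. By (F2) and (F3), outside $\mathcal B_j$ a $j$-bridge touches at most $2L_{j-1}$ terminals.

*Splitting.* Start from the set $\mathcal T$ of all terminals. Split a current set into two nonempty subsets whenever the probability of a link between these subsets is at most $\varepsilon^3$. Continue until no split is possible. There are fewer than $|\mathcal T|$ splits.

For one split, BK bounds the probability that at least $i$ bridges link the two subsets by $\varepsilon^{3i}$. Outside $\mathcal B_j$, each bridge links at most $L_{j-1}^2$ pairs across the split. The expected number of such pairs is thus at most

$$2L_{j-1}^2\varepsilon^3+K^2\,\mathrm{pr}(\mathcal B_j)\le3L_{j-1}^2\varepsilon^3.$$

Merge each final set into a single terminal. For a merged terminal $v$, let $\Delta(v)$ be the expected number of other merged terminals linked to it. Every pair of old terminals in different final sets is separated by a split. Hence, for large $N$,

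$$\sum_v\Delta(v)\le6L_{j-1}^2\varepsilon^3|\mathcal T|\le\varepsilon^2|\mathcal T|.$$

Make $v$ a block of level $j$ if $\Delta(v)\le\varepsilon$ and $v$ contains neither 1 nor 2. The others remain terminals.

Let $u_j$ count the terminals containing neither 1 nor 2 before stage $j$. We have shown that $u_{j+1}\le\varepsilon(u_j+2)$. Thus $u_{J+1}\le\varepsilon^JK+4\varepsilon<1$, and only the top blocks remain at the end.

*Proof of (i).* Form the bipartite incidence graph between proper $j$-bridges and blocks of level $j$. An improper $j$-bridge touches at most one such block. The proper $j$-bridges inside one $(j+1)$-bridge therefore lie in one component of the incidence graph.

By BK, the probability that some block of level $j$ touches $k$ proper $j$-bridges is at most $K\varepsilon^k$. The probability that the incidence graph has a simple path through $k+1$ blocks is at most

$$\sum_{v_0,\dots,v_k}\ \prod_{i=1}^k\mathrm{pr}(v_{i-1}\text{ is linked to }v_i)\le K\varepsilon^k,$$

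where the sum is over distinct blocks of level $j$. Together these probabilities are at most $N^{-c_0-6}$.

Outside these two events and $\mathcal B_j$, each component has maximum degree at most $2L_{j-1}+k$ and diameter at most $2k$. It thus contains at most $(2L_{j-1}+k)^{2k+1}$ bridges. Each of them contains at most $L_{j-1}$ edges that are $j$-essential. This completes the induction and proves (i).

*Proof of (ii).* At stage $j$, use $\lceil\log_2K\rceil$ batches, each of $\lceil(c_0+2)\varepsilon^{-3}\log N\rceil$ fresh copies. Within each final set of the splitting, group the old terminals according to the links found in earlier batches.

The final set admits no split. Each group other than the whole set is therefore linked to the rest of the set with probability greater than $\varepsilon^3$ per copy. It fails to be linked during a batch with probability at most $N^{-c_0-2}$. In the absence of failures, each batch at least halves the number of groups until one remains.

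Over all stages, the failure probability is at most $JK\lceil\log_2K\rceil N^{-c_0-2}\le N^{-c_0}$, and fewer than $\lfloor\varepsilon^{-4}\rfloor$ copies are used. A link passes through sets contracted at earlier stages. By induction, each of these already lies within one component of the union. This proves (ii).

Finally, no split at stage 1 separates the ends of an edge that is surely open, which gives (iii). ∎

### S2.2 Positivity

**Lemma S2** (Positivity). *Let $\tilde E$ denote integration against a finite product of signed measures on $\{0,1\}$, each of total mass one and total variation at most $C_0$. Let $\zeta_v$ be finitely many functions, each depending on at most $L\ge1$ coordinates, with each coordinate used by at most $L$ functions. If*

$$\max_v\|\zeta_v\|_\infty\le\zeta=\big(3C_0^L\,2^{L^2+1}L^4\big)^{-1},$$

*then $\tilde E\prod_v(1+\zeta_v)>0$.*

*Proof.* Join two indices if their functions share a coordinate. This graph has maximum degree at most $L^2$. Put $Z(V)=\tilde E\prod_{v\in V}(1+\zeta_v)$. We show by induction on $|V|$ that $Z(V)\ge Z(V\setminus\{v\})/2>0$ for every $v\in V$.

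Expand the product, and group the terms containing $v$ by the connected component $W$ of $v$. Writing $\bar W$ for $W$ together with its neighbours,

$$Z(V)=Z(V\setminus\{v\})+\sum_W\Big(\tilde E\prod_{u\in W}\zeta_u\Big)Z(V\setminus\bar W).$$

There are at most $L^{4i}$ connected sets of size $i$ containing $v$, since each is traversed by a walk of length $2(i-1)$. For such a set, the integral has absolute value at most $(\zeta C_0^L)^i$. The induction hypothesis gives $0<Z(V\setminus\bar W)\le2^{(L^2+1)i}Z(V\setminus\{v\})$. The sum therefore has absolute value at most $Z(V\setminus\{v\})\sum_{i\ge1}3^{-i}=Z(V\setminus\{v\})/2$. ∎

### S2.3 Recovering occupancy from an intensity

Fix an integer $k\ge1$ and $0<\lambda\le\varepsilon\le1$. Let a label $\Lambda$ take each value in $[k+1]$ with probability $\varpi=\lambda/\{(k+1)^2\varepsilon\}$, and let it be 0 otherwise. Set $Z=\lambda$ if $\Lambda=0$ and $Z=\Lambda\varepsilon$ otherwise, so that $Z\ge\lambda$. Given $\Lambda$, let $O$ be Poisson with mean $Z$.

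**Lemma S3** (Occupancy). *There is a function $g$ with $g(0)=0$, bounded by a constant depending only on $k$, such that*

$$E\{g(\Lambda)\mid O=0,\Lambda\ne0\}=0,\qquad E\{g(\Lambda)\mid O=i\}=1\quad(i\in[k]).$$

*Proof.* Put $x_j=g(j)\exp(-j\varepsilon)$ for $j\in[k+1]$. The requirements are $\sum_jx_j=0$ and

$$\sum_jx_jj^i=\sum_j\exp(-j\varepsilon)j^i+\{1-(k+1)\varpi\}\exp(-\lambda)\frac{\lambda^i}{\varpi\varepsilon^i}\qquad(i\in[k]).$$

The last term is at most $(k+1)^2$. The coefficient matrix is an invertible Vandermonde matrix that depends only on $k$. ∎

## S3 Proof of theorem 2

### S3.1 Proof of part (a)

Fix $\eta\in(0,1/10]$ and put $\varepsilon=N^{-\eta}$. We prove that $\mathfrak M\gtrsim\varepsilon^{8\gamma/p+5}r_\nu$ for large $N$, which suffices because $\eta$ is arbitrary. Constants may depend on $\eta$, and all limits are uniform over networks. We speak of *case I* if $\nu=1/2$ and of *case II* otherwise.

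**Scales.** Put $r=r_\nu/3$ and $t=r^{p/\beta}$. By (5), $\{t/F(t)\}^\nu\ge2r$. Since $\nu\ge\beta/p$, we have $t\le r^{1/\nu}$, and so

$$F(t)\le(2r)^{-1/\nu}t\le2^{-1/\nu}.\tag{S2}$$

Choose a stratum $S$ with $F_S(t)=F(t)$. Divide it dyadically into *cells* of side $h$, where $h^p\asymp\varepsilon^8t$. Group the cells into dyadic *boxes* of side $H\ge h$. In case I, the only box is $S$. In case II, take $H^p\asymp\varepsilon^8r^{1/\nu}$.

Because $F(s)\le Ns$ for all $s$, we have $r\ge N^{-\nu}/3$. Thus $h^{-p}\le N^{c_0-3}$ with $c_0=\nu p/\beta+4$. Put $k=\lceil c_0/\eta\rceil$.

**Random covariate distributions.** An *edge* is now a pair $e=(d,T)$ of a trial eligible on $S$ and a cell. Put $\lambda_e=n_dh^p\log^2N$. Call $e$ *weak* if $\lambda_e\le\varepsilon$ and *strong* otherwise. For weak edges, draw $\Lambda_e$ and $Z_e$ independently as in lemma S3, and let $g_e$ be the corresponding value $g(\Lambda_e)$. For strong edges, set $Z_e=\lambda_e$ and $g_e=1$.

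The covariates of trial $d$ form a Poisson process. On the cell of each edge $e=(d,T)$, its intensity is uniform with total mass $Z_e$. Elsewhere on $\mathcal X_d$, its intensity is $n_d\log^2N$. Let $f_d$ be the normalized intensity.

The mass in excess of the base intensity $n_d\log^2N$ is a sum of independent variables in $[0,1]$, with mean at most $n_d\log^2N$. By Chernoff bounds, with probability tending to one, every trial has total intensity at most $4n_d\log^2N$ and at least $n_d$ points. In particular, $f_d\ge1/4\ge\kappa$ on $\mathcal X_d$.

Let $\mathsf M$ consist of the strong edges and the weak edges with nonzero label. Let $\mathsf O$ consist of the strong edges and the weak edges containing a point. Put $\mathsf U=\mathsf M\cup\mathsf O$. Edges belong to $\mathsf U$ independently, with probabilities at most $2\lambda_e/\varepsilon$.

**Local networks.** A *site* $z$ is a box together with a corner of one of its cells. Let $\Gamma_z$ be the multigraph on $[K]$ whose edges are the pairs $(d,T)$ with $T$ a cell of that box having that corner. Write $\sigma_z$ for the restriction of an edge set $\sigma$ to $\Gamma_z$. Each edge belongs to $2^p$ sites, and there are at most $2^ph^{-p}$ sites.

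Every $\Gamma_z$ is a subgraph of the multigraph with $2^p$ copies of each eligible trial. Apply lemma S1 to this multigraph, with the edge probabilities of $\mathsf U$. Use the resulting layering at every site. Let $\pi$ be the probability, in this multigraph, that the blocks of 1 and 2 coincide or are connected by open edges. We claim that

$$\pi\lesssim\varepsilon^2F(t)+N^{-c_0}.\tag{S3}$$

By lemma S1(ii), $\pi-N^{-c_0}$ is at most the probability that the union of $\lfloor\varepsilon^{-4}\rfloor+1$ independent copies connects 1 and 2 without contraction. Trial $d$ occurs in that union with probability at most $\min(1,x_d)$, where $x_d=Cn_dt\varepsilon^3\log^2N$.

Put $t'=t/\lceil\varepsilon^{-2}\rceil$. For large $N$ we have $n_dt'\ge\varepsilon^{-1/2}x_d$, so concavity gives

$$1-\exp(-n_dt')\ge\min(1,x_d)-\exp(-\varepsilon^{-1/2}).$$

Coupling trial by trial yields $\pi\le F_S(t')+2N^{-c_0}$. The percolation at $t$ is the union of $\lceil\varepsilon^{-2}\rceil$ independent percolations at $t'$. Therefore $1-F_S(t)\le\{1-F_S(t')\}^{\lceil\varepsilon^{-2}\rceil}$. With (S2), this gives $F_S(t')\lesssim\varepsilon^2F(t)$ and proves (S3).

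In particular, $\pi\to0$ and the two top blocks are distinct. Let $\Pi$ be $\pi$ times the number of sites in one box. By (S2) and (S3),

$$\Pi\lesssim\varepsilon^{-6}r^{-2}\quad\text{in case I},\qquad\Pi\le\varepsilon\quad\text{in case II}.\tag{S4}$$

Call $\sigma$ *admissible* if every $\sigma_z$ is $L$-tame and, in case II, each box has at most $2^pkL$ edges that are $(J+1)$-essential in some $\sigma_z$. As in (F1), subsets of admissible sets are admissible.

The set $\mathsf U$ is admissible with probability tending to one. Tameness follows from lemma S1(i) and a union bound. In case II, divide the sites of a box into $2^p$ classes by the parities of their grid coordinates. Sites in one class have disjoint edge sets. By (F3), BK and (S4), a class has $k$ or more proper $(J+1)$-bridges with probability at most $\varepsilon^k\le N^{-c_0}$. Under tameness, each such bridge has at most $L$ edges that are $(J+1)$-essential. A second union bound completes the argument.

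**A distribution of effects for a given edge set.** Fix an ordering of the blocks. Given $\sigma$, a site $z$ and a block $v$ of level $j\le J$, consider the blocks of level greater than $j$ that can be reached from $v$ by a path in $\sigma_z$ whose interior levels are at most $j$. The first of these, if any exists, is the *parent* of $v$ at $z$.

For a box $B$, set $I_B(\sigma)=1$ in case I. In case II, let $I_B(\sigma)$ indicate that the top blocks are disconnected in $\sigma_z$ at every site of $B$.

Put $s_j=(\log N)^{2(J+2-j)}$, and let all variables $\xi$ below be independent and standard Laplace. For each sign, define a distribution $G_\pm(\cdot\mid\sigma)$ as follows. First set

$$y_B=\pm I_B(\sigma)+s_{J+1}\xi_B.$$

At every site of $B$, give the block of 1 the value $y_B$ and the block of 2 the value 0. Then, for $j=J,\dots,1$, give each block $v$ of level $j$ the value

$$y_{v,z}=[\,\text{value of its parent at }z\,]_j+s_j\xi_{v,z}.$$

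A missing parent has value 0, and $[\cdot]_j$ denotes clipping at $\pm s_j(\log N)^{-1/2}$.

Consider the density of the vector $y$ of all $y_B$ and all $y_{v,z}$ of level at most $J$. Relative to independent centred Laplace variables with the same scales, it is a product with one factor per variable. Every factor tends to one uniformly in $y$ and $\sigma$, because every shift is at most $(\log N)^{-1/2}$ times its scale.

**The priors.** If $\mathsf M$ is not admissible, set $y=0$. Otherwise, given the labels and independently of the Poisson points, draw $y$ from

$$\sum_{\sigma\subset\mathsf M}\ \prod_{e\in\sigma}g_e\prod_{e\in\mathsf M\setminus\sigma}(1-g_e)\ G_\pm(\cdot\mid\sigma).\tag{S5}$$

This signed measure has total mass one. We check that it is positive.

Fix $y$, and consider a block $v$ of level $j$ at a site $z$. Its factor depends on $\sigma\subset\mathsf M$ only through the edges of the simple paths in $\mathsf M_z$ that could define its parent. By (F2), these are $j$-essential edges of a single $(j+1)$-bridge, so there are at most $L$ of them.

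If there are any, $v$ is an endpoint of one of them. A given edge therefore influences at most $2L$ blocks per level and site, and at most $2^{p+1}JL$ blocks in total.

The factor of $y_B$ does not depend on $\sigma$ in case I. In case II, it depends on at most $2^pkL$ edges of $B$, by (F2) and admissibility. Finally, the $g_e$ are uniformly bounded. For large $N$, lemma S2 now shows that (S5) has a positive density.

To turn $y$ into CATEs, take a smooth nonnegative function $\chi$ supported in $(-1,1)$ whose integer translates sum to one. Put $\chi_z(x)=\prod_i\chi\{(x_i-z_i)/h\}$. Let $\Psi_B$ be a fixed nonzero smooth bump with values in $[0,1]$, rescaled to have support inside $B$. For $x\in B$, set

$$\delta_v(x)=\tau\,\Psi_B(x)\sum_{z\text{ a site of }B}\chi_z(x)\,y_{v,z},\qquad\tau=r\varepsilon^{8\gamma/p+5},$$

where each treatment inherits the value of its block. Set $\delta=0$ outside $S$. Also set $\delta=0$ everywhere if some coordinate of $y$ exceeds $(\log N)^{2J+4}$ in absolute value.

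Apart from that exception, $\delta_2=0$ and $\delta_1=\tau y_B\Psi_B$ on $B$. In all cases,

$$\|\delta_v\|_\beta\lesssim\tau(\log N)^{2J+4}h^{-\beta}\to0,\qquad\|\delta_1\|_\gamma\lesssim\tau(\log N)^{2J+4}H^{-\gamma}\to0.$$

When $M=1$ in case I, we may take $\Psi_B\equiv1$, so that $\delta_1$ is constant.

Give each point of trial $d$ a randomized treatment and an outcome in $\{-1,1\}$ with mean $A\nabla_d\delta(X)$. In the target, let $Y(v)$ have conditional mean $\delta_v(X)$. Under either sign, the resulting distribution belongs to $\mathcal P$ with probability tending to one.

**Conditioning on the covariates.** Condition on all Poisson points and on $\mathsf U$. Their joint distribution does not depend on the sign. With probability tending to one, $\mathsf U$ is admissible and every weak edge has at most $k$ points. Indeed, the second condition fails with probability at most $Nh^{-p}\{(k+1)\varepsilon\}^{k+1}\to0$.

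On this event, every possible value of $\mathsf M$ is a subset of $\mathsf U$ and is thus admissible. Because $g_e=0$ off $\mathsf M$, (S5) is a fixed function of the $g_e$ that is affine in each of them. The labels are conditionally independent. By lemma S3, the conditional mean of $g_e$ is 1 for $e\in\mathsf O$ and 0 otherwise. Hence

$$\text{the conditional distribution of }y\text{ is exactly }G_\pm(\cdot\mid\mathsf O).\tag{S6}$$

**Comparing the two signs.** By (S6), we may couple the two experiments by using the same points, the same $\mathsf U$, the same treatments and the same variables $\xi$. With probability tending to one, all $|\xi|\le c_0\log N$. The value of a parent of a block of level $j$ is then $O(s_j/\log N)$. No clipping occurs, and the exception in the definition of $\delta$ does not arise.

Follow parents from a block until there is none, and call the last block its *root*. Under the coupling,

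$$y^+_{v,z}-y^-_{v,z}=2I_B(\mathsf O)\,1\{\text{the root of }v\text{ at }z\text{ is the block of }1\}.\tag{S7}$$

A block connected to a top block has a top block as its root, since a path to a top block must first meet some higher level. Suppose that (S7) differs between the two ends of an edge $e\in\mathsf O_z$. Then $I_B(\mathsf O)=1$, and the roots of the two ends are the two top blocks.

For any $j\le J+1$, follow parents from each end of $e$ until a block of level at least $j$ is reached, possibly in zero steps. The two blocks reached are distinct, since their roots differ. Both are touched by the $j$-bridge of $e$. Hence $e$ is $(J+1)$-essential in $\mathsf O_z$.

In case II, this contradicts $I_B(\mathsf O)=1$, by (F3). Every observed outcome thus has the same conditional distribution under both signs.

In case I, such an edge joins distinct blocks, so it is weak by lemma S1(iii) and has at most $k$ points. The number of outcomes whose distributions differ is therefore at most $kL$ times the total number of proper $(J+1)$-bridges in the sets $\mathsf U_z$. By BK, this total has expectation at most $\Pi/(1-\pi)$. For each affected outcome, the two means lie in $[-1/2,1/2]$ and differ by at most $2\tau$. By (S4), the squared Hellinger distance between the two conditional distributions of all outcomes has expectation, on the events above, at most a constant times

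$$\tau^2\Pi\lesssim\varepsilon^4\to0.$$

In both cases, the outcomes can therefore be coupled to agree with probability tending to one.

The two target effects differ by

$$\theta^+-\theta^-=2\tau\sum_BI_B(\mathsf O)\int_B\Psi_B\,\mathrm dQ.$$

In case II, (S4) and Markov's inequality show that at least half of the boxes have $I_B(\mathsf O)=1$ with probability tending to one. Since $q\ge\kappa$, in both cases $\theta^+-\theta^-\ge2c\tau$ with probability tending to one, for some $c>0$.

Apply any estimator $\tilde\theta$ to $n_d$ points chosen at random from each trial, using the same choice under both signs. Given the parameters, and given that there are enough points, this sample has the distribution specified in §2. The coupling gives

$$\mathrm{pr}_+(|\tilde\theta-\theta|\ge c\tau)+\mathrm{pr}_-(|\tilde\theta-\theta|\ge c\tau)\ge1-o(1).$$

Discarding the events that there are too few points or that the distribution is outside $\mathcal P$ costs $o(1)$. Hence $\mathfrak M\gtrsim\tau$, as required. ∎

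### S3.2 Proof of part (b)

Fix $t>0$. Divide the strata dyadically into cells of volume between $t/\kappa$ and $2^pt/\kappa$. Group these into dyadic boxes of volume $V\asymp t\log N/F(t)$, each containing at least $3\log N/F(t)$ cells. If $t\log N/F(t)$ exceeds a small constant, the estimator 0 already satisfies the bound at this $t$. We may therefore assume that $V$ is small.

An eligible trial has a participant in a given cell with probability at least $1-\exp(-n_dt)$. The trials represented in the cell thus contain a chain with probability at least $F(t)$. Counts from independent multinomial samples are negatively associated (Joag-Dev and Proschan, 1983), so the probability that all cells of a box fail is at most the product of their failure probabilities. This product is at most $N^{-3}$. Since $F(t)\le Nt$, there are $O(N)$ boxes. Return 0 if any box fails. This contributes $O(N^{-2})$ to the risk, which is negligible because $r_\nu\ge N^{-1/2}$.

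Otherwise, using only the covariates, choose in each box $B$ a successful cell with centre $x_B$. Choose a chain in that cell and one participant from each of its trials. Let $W_B$ be the signed sum of their pseudo-outcomes, with $\tilde\mu_d=0$. Given the covariates, the $W_B$ are independent. Since $\beta\le1$, their conditional moments satisfy

$$|E(W_B)-\delta_1(x_B)|\lesssim\ell\,t^{\beta/p},\qquad\mathrm{var}(W_B)\lesssim\ell.$$

Group the boxes into cubes of $j^p$ boxes, where $j$ is a sufficiently large fixed power of two. On a cube of side $s$, a polynomial $P$ of degree less than $\gamma$ has gradient at most $C\sup|P|/s$. Every point of the cube is within $p^{1/2}s/j$ of some $x_B$. Hence $\sup|P|\le2\max_B|P(x_B)|$.

By the Hahn–Banach theorem, there are weights $\omega_B$ that integrate these polynomials exactly against $Q$ on the cube, with $\sum_B|\omega_B|\le2Q(\text{cube})\lesssim V$. By Taylor's theorem, the estimator $\sum_B\omega_BW_B$, summed over all cubes, has conditional mean absolute error at most a constant times

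$$\ell\,t^{\beta/p}+V^{\gamma/p}+(\ell V)^{1/2}\lesssim\ell(\log N)^{1/2}\big[t^{\beta/p}+\{t/F(t)\}^\nu\big].$$

Taking the infimum over $t$ and using $|\theta|\le1$ proves part (b). ∎

## S4 Proofs of the corollaries

For the parallel chains,

$$F(t)=1-\big[1-\{1-\exp(-nt)\}^\ell\big]^k\asymp\min\{1,k(nt)^\ell\},$$

with constants depending on $\ell$. The right side is also an upper bound for $F(t)$.

*Proof of corollary 1.* Let $t_*\le1$ solve $t^{\beta/p}=(kn^\ell t^{\ell-1})^{-\nu}$. Then $k(nt_*)^\ell=t_*^{1-\beta/(p\nu)}\le1$, so both terms in (5) are of order $t_*^{\beta/p}$ at $t_*$. For $t\ge t_*$, the first term is at least $t_*^{\beta/p}$. For $t\le t_*$, the same holds for the second. Thus $r_\nu\asymp t_*^{\beta/p}$, and theorem 2 gives the result. ∎

*Proof of corollary 2.* Part (a) follows directly from theorem 1. For part (b), we have $(1-\alpha)\beta/p<1/2$. Fix $\ell\ge2$ so large that $(1-\alpha+\alpha/\ell)\beta/p<1/2$. Take parallel chains with $k\asymp N^\alpha$ and $n\asymp N^{1-\alpha}$. By lemma 2, $\psi\asymp1/N$, and $K=k(\ell-1)+2\asymp\psi^{-\alpha}$.

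Since $F(t)\le k^{1/\ell}nt$ for every $t$,

$$r_{\beta/p}\ge(nk^{1/\ell})^{-\beta/p}\asymp N^{-(1-\alpha+\alpha/\ell)\beta/p}.$$

Apply theorem 2(a) with $\nu=\beta/p$ and a sufficiently small $\eta$. ∎
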